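# Sobol' indices from a single sample without regularity: sharp thresholds for generically mixed inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=g(AV)$, where $V$ has $p$ independent coordinates with known smooth, positive, light-tailed densities (Gaussian, for instance), $A$ is a known invertible matrix, and $g$ is only bounded and measurable. We prove that, for every $g$ and almost every $A$, all Sobol' indices of order $d<3p/4$ can be estimated at rate $\sqrt n$, with a central limit theorem, from one i.i.d. sample. The threshold is sharp: for $d>3p/4$, the best error is $n^{-2(p-d)/p}$, up to logarithmic factors. If only the output and the $d$ inputs of interest are recorded, the threshold drops to $2p/3$. These results do not cover a prescribed matrix, such as the identity.

**Contents**

1. Introduction
2. Setting
3. Central limit theorem
4. Optimality
5. Estimation from the pairs $(X,Y)$ only
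6. Extension to bounded inputs and unknown densities

A. Proof of the results

## 1 Introduction

A numerical model has often been run many times before anyone asks which of its inputs matter. Global sensitivity analysis answers this question by treating the inputs as random and sharing the variance of the output among them. If $Y$ is a function of $p$ independent inputs and $X$ is a group of $d$ of them, the Sobol' index [25] of order $d$ attached to $X$ is

$$S^X=\frac{\eta-\mathbb E[Y]^2}{\operatorname{Var}(Y)},\qquad \eta=\mathbb E\big[\mathbb E[Y|X]^2\big].$$

Only $\eta$ is hard to estimate. Two families of methods come with limit theorems.

Pick Freeze estimators converge at rate $\sqrt n$ for every measurable model with a finite fourth moment [15]. They need pairs of runs that share the value of $X$, so they cannot be computed from an existing i.i.d. sample.

Given-data estimators use any i.i.d. sample, and pay for this with regularity assumptions. Ranks give a central limit theorem for $d=1$ [10], and nearest neighbors for $d\le3$ [6]. Da Veiga, Gamboa, Klein, Lagnoux and Prieur [4] reach every order with a U-statistic built on a signed kernel, provided that $\mathbb E[Y|X=\cdot]$ has more than $d/2$ derivatives. See [3, 5] and the later versions of [4] for efficient estimators, and [2] for recent graph-based ones. With a known input density, the theory of quadratic functionals lowers the requirement to $d/4$ derivatives and shows that, from the pairs $(X,Y)$, less is not enough [1, 12, 18, 24]. With no regularity, no rate can be guaranteed from these pairs [7].

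One therefore seems to have to choose between an arbitrary model and a single sample. We show that both can be had unless the roughness of the model is aligned with the input axes, or the order is too large. We consider

$$Y=g(AV),$$

where $g$ is any bounded measurable function, $V$ has independent coordinates with known densities satisfying (A1) below, and $A$ is a known matrix. Models take this form when correlated inputs are expressed through independent ones, for example through principal components or through the decorrelation of Mara and Tarantola [19]. We determine what can be guaranteed for **every** $g$ and **almost every** $A$:

| Recorded data | Central limit theorem at rate $\sqrt n$ | Best error above the threshold, up to logarithms |
|---|---|---|
| all inputs and $Y$ | $d<3p/4$ | $n^{-2(p-d)/p}$ |
| $X$ and $Y$ only | $d<2p/3$ | $n^{-2(p-d)/(2p-d)}$ |

With ten inputs, for example, all indices up to order seven are estimable at rate $\sqrt n$, even if $g$ is nowhere continuous. Order seven can be guaranteed only by using the other three inputs, which the kernel, rank and nearest neighbor estimators discard.

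The upper bound in the second row rests on a classical fact behind the projection theorems of Marstrand and Kaufman [17, 20, 21, 23]. Integrating a compactly supported $\mathbb L^2$ function along almost any subspace of dimension $p-d$ produces $(p-d)/2$ derivatives. This exceeds $d/4$ exactly when $d<2p/3$. Conditional expectations given typical projections were also studied in [14], in the different regime where the dimension grows.

The first row is our main result, and this gain of smoothness is not enough to prove it. We compute kernel U-statistics for all $d$-dimensional subspaces from the same sample. Their means are integrals of one nonnegative spectrum of bounded mass, so they lie in a known convex set, and we project onto that set. As usual for least squares over a convex hull [16], the error is controlled by the correlation of the noise with the generators of the hull. Here that correlation reduces to the noise averaged over the subspaces containing one frequency. This average is much smaller than the noise on a single subspace, and its size gives the constant $3/4$. We are not aware of earlier results of this kind.

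The exceptional matrices depend on $g$ and may include the identity, for which $\mathbb E[Y|X=\cdot]$ can be any bounded function. Our results concern the number of model runs. We make no claim about the computing cost of the convex projection.

Section 2 gives the setting. Section 3 constructs the estimator and states the central limit theorem, and Section 4 gives the lower bounds. Section 5 treats the uncorrected kernel estimator. Section 6 returns to the compactly supported inputs of [4]. The proofs are in Appendix A.

## 2 Setting

### 2.1 Model and purpose

Let $V=(V_1,\dots,V_p)$ have independent coordinates, let $A$ be an invertible $p\times p$ matrix, and put

$$U=AV,\qquad Y=g(U).\tag{1}$$

We know $A$ and the law of $V$, and we observe an i.i.d. sample $(V^{(j)},Y_j)_{j\le n}$. We write $U_j$ and $X_j$ for the corresponding copies of $U$ and $X$, and $f_A$ for the density of $U$.

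Fix $1\le d<p$, set $k=p-d$, and split $V=(X,W)\in\mathbb R^d\times\mathbb R^k$. Other groups of inputs are obtained by permuting the coordinates of $V$ and the columns of $A$. Let $g_1(X)=\mathbb E[Y|X]$, so that $\eta=\mathbb E[g_1(X)^2]$.

Let $\Theta$ be the matrix formed by the first $d$ rows of $A^{-1}$, and let $H_A\subset\mathbb R^p$ be their span. Then $X=\Theta U$. Writing $P_H$ for the orthogonal projection onto $H$, we have

$$\widetilde X:=P_{H_A}U=\Theta^\top(\Theta\Theta^\top)^{-1}X.$$

Conditioning on $X$ is thus the same as conditioning on $\widetilde X$. The density of $\widetilde X$ on $H_A$ is $b(x)=\det(\Theta\Theta^\top)^{1/2}f_X(\Theta x)$.

### 2.2 Notation and assumptions

**(A1)** Each $V_i$ has a positive density $f_i$ of class $\mathcal C^p$. For some $a\ge1$, all $t\in\mathbb R$ and $1\le r\le p$,
$$f_i(t)\le ae^{-|t|/a},\qquad |(\log f_i)^{(r)}(t)|\le a(1+|t|)^a.$$

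**(A2)** The function $g:\mathbb R^p\to[-1,1]$ is Borel.

Gaussian and logistic inputs satisfy (A1). Any measurable transformation of the coordinates of $U$, such as a change of marginals, can be absorbed in $g$.

Let $\mathbb G$ be the set of $d$-dimensional subspaces of $\mathbb R^p$, with its rotation-invariant probability $\nu$. For orthogonal $O$ we have $H_{OA}=OH_A$, and $A\mapsto OA$ preserves Lebesgue measure. Hence, for every compact set $\mathcal A$ of invertible matrices and every Borel $\Phi\ge0$,

$$\int_{\mathcal A}\Phi(H_A)\,dA\le C_{\mathcal A}\int_{\mathbb G}\Phi\,d\nu.\tag{2}$$

We use the Fourier transform $\widehat F(\omega)=\int F(u)e^{-2\pi i\omega\cdot u}du$. The marginal $x\mapsto\int_{H^\perp}F(x+z)\,dz$ of $F$ on $H$ has Fourier transform $\widehat F|_H$.

**(D1)** Fix a smooth nonincreasing $\varphi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\psi(t)=\varphi(t)-\varphi(2t)$. This function takes values in $[0,1]$ and is supported in $[1/4,1]$. On any $H\in\mathbb G$, define the signed kernels $K_h$ and $D_h=K_h-K_{2h}$ by
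$$\widehat{K_h}(\omega)=\varphi(h|\omega|),\qquad \widehat{D_h}(\omega)=\psi(h|\omega|).$$

Let $m$ be the largest power of two not exceeding $n$, and let $\ell=(\log m)^2$. The centered ball of radius $r$ in $\mathbb R^p$ is $\mathbb B_r$.

## 3 Central limit theorem

We start from a symmetrically weighted version of the U-statistic of [4]. With $\bar Y_j=Y_j\mathbf 1\{|\widetilde X_j|\le\ell\}$, let

$$T_{n,h}=\frac1{n(n-1)}\sum_{j\ne j'}\bar Y_j\bar Y_{j'}\frac{K_h(\widetilde X_j-\widetilde X_{j'})}{\sqrt{b(\widetilde X_j)b(\widetilde X_{j'})}}.\tag{3}$$

Its bias is essentially a sum, over the bandwidths $h/2,h/4,\dots$, of integrals of a squared Fourier transform over $H_A$. We estimate each term for all subspaces at once.

Let $\mathcal F$ be the set of real functions $F$ that vanish outside $\mathbb B_\ell$ and satisfy $\|F\|_2\le1$. The *profile* of $F\in\mathcal F$ is the following function of $(H,\alpha,\beta)\in\mathbb G\times\mathbb R^p\times\mathbb R^p$:

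$$\begin{aligned}\Gamma_h[F](H,\alpha,\beta)&=\int_H\psi(h|\omega|)\,\widehat F(\omega-\alpha)\overline{\widehat F(\omega-\beta)}\,d\omega\\&=\iint F(u)F(u')\,e^{2\pi i(\alpha\cdot u-\beta\cdot u')}D_h(P_H(u-u'))\,du\,du'.\end{aligned}\tag{4}$$

The variables $\alpha$ and $\beta$ allow a smooth weight to be inserted afterwards. Let $\rho$ be the probability density on $\mathbb R^p$ proportional to $(1+|\alpha|^2)^{-p}$, and set

$$\|\Gamma\|_H^2=\iint|\Gamma(H,\alpha,\beta)|^2\rho(\alpha)\rho(\beta)\,d\alpha\,d\beta,\qquad \|\Gamma\|^2=\int\|\Gamma\|_H^2\,\nu(dH).$$

In the real Hilbert space with norm $\|\cdot\|$, let $\mathcal C_h$ be the closed convex hull of $\{\Gamma_h[F]:F\in\mathcal F\}$. For fixed $h$ and $\ell$, the profiles are uniformly bounded and equi-Lipschitz. Each element of $\mathcal C_h$ therefore has a unique continuous version, and we always use that version.

**Algorithm 1.** Put $h_0=m^{-1/(2p)}$ and $\mathcal J=\{2^{-i}h_0:i\ge1\}\cap[m^{-2/p},1]$.

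1. Round the entries of $A$ down to multiples of $\ell^{-a-2}$. Call the result $A_0$, and put $q=f_{A_0}/e$.
2. Among the first $m$ observations, keep each one with $|U_j|\le\ell$ independently with probability $q(U_j)/f_A(U_j)$.
3. For each $h\in\mathcal J$, let $\zeta_j=Y_j/\sqrt{q(U_j)}$ if $j$ is kept and $q(U_j)\ge h^{-p/2}/m$, and $\zeta_j=0$ otherwise. Compute
$$\widetilde\Gamma_h(H,\alpha,\beta)=\frac1{m(m-1)}\sum_{j\ne j'\le m}\zeta_j\zeta_{j'}\,e^{2\pi i(\alpha\cdot U_j-\beta\cdot U_{j'})}D_h(P_H(U_j-U_{j'})),$$
and let $\Gamma^*_h$ be its projection onto $\mathcal C_h$.
4. Define
$$w(u)=\varphi\Big(\frac{|u|}{2\ell}\Big)\frac{f_A(u)}{\sqrt{q(u)\,b(P_{H_A}u)}},\qquad \Lambda\Gamma=\iint\widehat w(\alpha)\overline{\widehat w(\beta)}\,\Gamma(H_A,\alpha,\beta)\,d\alpha\,d\beta,$$
and return
$$\widehat\eta_n=T_{n,h_0}+\sum_{h\in\mathcal J}\Lambda\Gamma^*_h.\tag{5}$$

For large $n$, the matrix $A_0$ is invertible and $q\le f_A$ on $\mathbb B_\ell$, so the algorithm is well defined. Step 2 makes the law of the retained points depend on $A$ only through $A_0$. This lets us use, at the particular subspace $H_A$, an error bound that is averaged over $H$.

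Put $Z_j=2(Y_jg_1(X_j)-\eta)$ and

$$\mathcal R_n=\widehat\eta_n-\eta-\frac1n\sum_{j=1}^nZ_j,\qquad r_n=\begin{cases}n^{-1/2-1/(8p)}&\text{if }d<3p/4,\\ n^{-2(p-d)/p}&\text{if }d\ge3p/4.\end{cases}$$

**Theorem 3.1.** *Assume (A1) and (A2). There is an exponent $C'$, depending only on $p$ and $a$, for which the following statements hold.*

**I.** *For every compact set $\mathcal A$ of invertible matrices, there is a constant $C$, independent of $g$, such that for $n\ge C$,*
$$\int_{\mathcal A}\mathbb E|\mathcal R_n|\,dA\le C(\log n)^{C'}r_n.\tag{6}$$

**II.** *There is a set $N_g\subset\mathbb G$ with $\nu(N_g)=0$ such that $\mathbb E|\mathcal R_n|=O((\log n)^{C'}r_n)$ whenever $H_A\notin N_g$. This covers almost every $A$. If $d<3p/4$, then for all these matrices*
$$\sqrt n\,(\widehat\eta_n-\eta)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N(0,4\tau^2),\qquad \tau^2=\operatorname{Var}(Yg_1(X)).\tag{7}$$

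The proof is in Appendix A.2.

*Remark 3.2.*

1. The limit in (7) is the one obtained in [4, Theorem 3.1] under smoothness larger than $d/2$. We do not claim that this variance is minimal.
2. At $d=3p/4$, we obtain the parametric rate only up to a logarithmic factor.
3. The total index of the group $W$ is $1-S^X$. It is covered by (7) when $W$ contains more than $p/4$ inputs. For a single input and $p\ge4$, the error is $n^{-2/p}$ up to logarithms.
4. For (7), boundedness can be replaced by finiteness of all moments of $Y$. One applies Algorithm 1 to $Y\mathbf 1\{|Y|\le M\}/M$ with $M=m^{1/(32p)}$, and multiplies the result by $M^2$. See Appendix A.4.

Let $\widehat S^X_n$ be obtained by inserting $\widehat\eta_n$ and the empirical mean and variance of $Y$ in the definition of $S^X$.

**Corollary 3.3.** *Assume (A1), (A2), $\operatorname{Var}(Y)>0$ and $H_A\notin N_g$. If $d<3p/4$, then*

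$$\sqrt n\,(\widehat S^X_n-S^X)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{\operatorname{Var}\big(2Yg_1(X)-2\mathbb E[Y](1-S^X)Y-S^XY^2\big)}{\operatorname{Var}(Y)^2}.\tag{8}$$

*For almost every $A$, asymptotic normality holds jointly for all groups of fewer than $3p/4$ inputs, with the same sample. If $d\ge3p/4$, then $\widehat S^X_n-S^X=O_{\mathbb P}((\log n)^{C'}n^{-2(p-d)/p})$.*

The exceptional set constrains $A$ only through $H_A$. The theorem therefore also applies to the special matrices used to decorrelate inputs.

**Corollary 3.4.** *Let $g$ satisfy (A2) and not be almost everywhere constant. Let $Y=g(U)$ with $U\sim\mathcal N(0,\Sigma)$ and $\Sigma$ known, and let $d<3p/4$. Then (8) holds:*

1. *for almost every correlation matrix $\Sigma$, when $X$ is the standardized residual $U_{\mathbf u}-\mathbb E[U_{\mathbf u}|U_{-\mathbf u}]$ of a group $\mathbf u$ of $d$ inputs;*
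2. *for almost every covariance matrix $\Sigma$, when $X$ consists of $d$ standardized principal components of $U$.*

The first case concerns the uncorrelated contributions in the sense of [19]. It includes inputs with a Gaussian copula and any known continuous marginals.

## 4 Optimality

The lower bound below has the same form as Theorem 3.1 II: one fixed model defeats the estimator for almost every matrix.

**Theorem 4.1.** *Assume (A1) and $d>p/2$. Let $(\check S_n)$ be measurable, possibly randomized, estimators of $S^X$. Set*

- *$\gamma=2(p-d)/p$ if $\check S_n$ is a function of $A$ and $(V^{(j)},Y_j)_{j\le n}$;*
- *$\gamma=2(p-d)/(2p-d)$ if $\check S_n$ is a function of $A$ and $(X_j,Y_j)_{j\le n}$ only.*

*For every positive sequence $\varepsilon_n\to0$, there are sample sizes $n_1<n_2<\cdots$ and a Borel function $g:\mathbb R^p\to\{-1,1\}$, not almost everywhere constant, such that for almost every $A$,*

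$$\mathbb P\big(|\check S_{n_j}-S^X|\le\varepsilon_{n_j}n_j^{-\gamma}\big)\xrightarrow[j\to\infty]{}0.$$

For $d>3p/4$ we have $\gamma<1/2$. No estimator is then $\sqrt n$-consistent for every bounded $g$ and almost every $A$, and the exponent in Corollary 3.3 is optimal. For estimators that ignore $W$, the rate $\sqrt n$ is already lost when $d>2p/3$.

## 5 Estimation from the pairs $(X,Y)$ only

The statistic (3) does not use $W$. With a suitable bandwidth, it attains the second exponent of Theorem 4.1 above the threshold.

**Theorem 5.1.** *Assume (A1) and (A2), and take $h=m^{-2/(2p-d)}$. The bounds on $\mathcal R_n$ in Theorem 3.1 hold with $T_{n,h}$ in place of $\widehat\eta_n$ and with $r_n=n^{-2(p-d)/(2p-d)}$. In particular, if $d<2p/3$, then $T_{n,h}$ satisfies (7) for almost every $A$.*

For first-order indices, $H_A$ is a line. The method of Kaufman and Falconer [9, 17] then gives a bound on the exceptional set that does not depend on $p$.

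**Proposition 5.2.** *Assume (A1) and (A2), and take $d=1$ and $h=\ell^2/m$. There is a set of lines of Hausdorff dimension at most $1/2$ such that $T_{n,h}$ satisfies (7) whenever $H_A$ is outside this set.*

## 6 Extension to bounded inputs and unknown densities

We now drop (A1) and (A2), and assume that the independent inputs have bounded densities on $[0,1]$. The two estimators below are standard and do not use $A$. We do not reach the threshold $3p/4$ in this setting.

For $1/h\in\mathbb N$, let $\mathcal P_h$ be the space of functions that are polynomials of degree at most $p$ on each cell of the grid of mesh $h$ on $[0,1]^d$.

**Proposition 6.1.** *Consider model (1) with such inputs.*

**I.** *Suppose that $g\in\mathbb L^4_{\rm loc}(\mathbb R^p)$, that $f_X$ is known and bounded away from zero on $[0,1]^d$, and that $d<2p/3$. Take $h\asymp n^{-2/(2p-d)}$, and let $\Pi_h$ be the kernel of the orthogonal projection onto $\mathcal P_h$ in $\mathbb L^2(f_X)$. For almost every $A$, the estimator*
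$$\frac1{n(n-1)}\sum_{j\ne j'}Y_jY_{j'}\Pi_h(X_j,X_{j'})$$
*satisfies (7).*

**II.** *Suppose that $|g|\le1$, that the densities are unknown, and that $d<p/2$. Take $h\asymp n^{-1/p}$. Let $\check g_1$ be the least squares fit in $\mathcal P_h$ to the first $\lfloor n/\log n\rfloor$ pairs, truncated to $[-1,1]$. Let $\check\eta_n$ be the mean of $\check g_1(X_j)(2Y_j-\check g_1(X_j))$ over the remaining pairs. For almost every $A$,*
$$\sqrt n\,(\check\eta_n-\eta)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N\big(0,\operatorname{Var}(g_1(X)(2Y-g_1(X)))\big).$$

Part I needs only a fourth-moment condition, like Pick Freeze. The variance in Part II is the nonparametric efficiency bound of [3].

## A Proof of the results

In Appendices A.1 and A.2, $A$ ranges over a compact set $\mathcal A$ of invertible matrices and $m$ is large enough. Constants $C$ may depend on $\mathcal A$ and on the law of $V$, but never on $g$. We write $x\lesssim y$ when $x\le C\ell^{C'}y$, with $C'$ depending only on $p$ and $a$.

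### A.1 Two averaging lemmas

For $\omega\ne0$, let $\nu_\omega$ be the law of $\mathbb R\omega\oplus H'$, where $H'$ is a uniform $(d-1)$-dimensional subspace of $\omega^\perp$. For $F\in\mathbb L^1\cap\mathbb L^2$, put

$$\mathcal E_h[F](H)=\int\!\!\int_H\psi(h|\omega|)\,|\widehat F(\omega-\alpha)|^2\,d\omega\,\rho(\alpha)\,d\alpha.$$

**Lemma A.1.** *There is $c_{p,d}>0$ such that, for every nonnegative or integrable $\Phi$,*

$$\int\!\!\int_H\Phi(H,\omega)\,d\omega\,\nu(dH)=c_{p,d}\int_{\mathbb R^p}|\omega|^{-k}\int\Phi(H,\omega)\,\nu_\omega(dH)\,d\omega.\tag{9}$$

*Moreover, for $F,F'\in\mathcal F$,*

$$\|\Gamma_h[F]\|_H\le\mathcal E_h[F](H),\qquad\int\mathcal E_h[F]\,d\nu\le Ch^k\|F\|_2^2,\tag{10}$$

$$\int\|\Gamma_h[F]-\Gamma_h[F']\|_H\,\nu(dH)\le Ch^k\|F-F'\|_2.\tag{11}$$

*Proof.* Draw $H$ from $\nu$, and then $\theta$ uniformly on the unit sphere of $H$. The law of $(H,\theta)$ is invariant under the orthogonal group. Hence $\theta$ is uniform on the unit sphere of $\mathbb R^p$, and the law of $H$ given $\theta$ is $\nu_\theta$. Polar coordinates in $H$ and in $\mathbb R^p$ give (9).

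Since $|\omega|\ge1/(4h)$ on the support of $\psi(h|\cdot|)$, the second bound in (10) follows from (9) and Plancherel's identity. By Cauchy–Schwarz, the bilinear form associated with (4) satisfies
$$\|\Gamma_h[F_1,F_2]\|_H\le\big(\mathcal E_h[F_1](H)\,\mathcal E_h[F_2](H)\big)^{1/2}.$$
This gives the first bound in (10). It also gives (11), on writing $\Gamma_h[F]-\Gamma_h[F']=\Gamma_h[F-F',F]+\Gamma_h[F',F-F']$. $\square$

**Lemma A.2.** *Let $m^{-2/p}\le h\le1$ and $\omega\ne0$, and put $\bar D_\omega(t)=\int D_h(P_Ht)\,\nu_\omega(dH)$. Then*

$$\|\bar D_\omega\|_\infty\le Ch^{-d},\qquad\|\bar D_\omega\|_{\mathbb L^2(\mathbb B_{2\ell})}\lesssim I_h:=h^{p/2-d}+h^{-1/2}.$$

*Proof.* Write $t=t_1+t_2$ with $t_1\in\mathbb R\omega$ and $t_2\in\omega^\perp$. As $D_1$ is a Schwartz function,
$$|D_h(P_Ht)|\le Ch^{-d}(1+|t_1|/h)^{-1}(1+|P_{H'}t_2|/h)^{-d}.$$
For $d\ge2$, the ratio $|P_{H'}t_2|^2/|t_2|^2$ has the Beta distribution with parameters $(d-1)/2$ and $k/2$. Thus $\mathbb P(|P_{H'}t_2|\le s|t_2|)\le Cs^{d-1}$. Summing over dyadic values of $|P_{H'}t_2|/h$ yields
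$$|\bar D_\omega(t)|\le Ch^{-d}(1+|t_1|/h)^{-1}(1+|t_2|/h)^{-(d-1)}.$$
This bound is immediate for $d=1$. It gives the first claim, and also
$$\int_{\mathbb B_{2\ell}}\bar D_\omega^2\le Ch^{p-2d}\int_0^{2\ell/h}(1+r)^{p-2d}\,dr\lesssim h^{p-2d}+h^{-1}.\qquad\square$$

### A.2 Proof of Theorem 3.1

**Step 1: the functions $q$ and $w$.** For $u\in\mathbb B_{2\ell}$, we have $|A^{-1}u-A_0^{-1}u|\le C\ell^{-a-1}$. By (A1), $|\log f_A-\log f_{A_0}|\le C/\ell$ on this ball. Hence $q\le f_A\le e^2q$ on $\mathbb B_{2\ell}$. As $A$ ranges over $\mathcal A$, the function $q$ ranges over a set $\mathcal Q$ with $|\mathcal Q|\lesssim1$.

The ratio $f_A(u)/b(P_{H_A}u)$ is a bounded constant times a value of $f_W$. So $w$ is a smooth cutoff times a bounded function whose logarithm has derivatives of orders $1,\dots,p$ bounded by $C\ell^a$ on $\mathbb B_{2\ell}$. It follows that $\int|\widehat w|^2/\rho\lesssim1$. By Cauchy–Schwarz, $\widehat w\in\mathbb L^1$ and

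$$|\Lambda\Gamma|\lesssim\|\Gamma\|_{H_A}.\tag{12}$$

Put $G_q=g\sqrt q\,\mathbf 1_{\mathbb B_\ell}$, which belongs to $\mathcal F$. Since $\widehat{G_qw}=\widehat{G_q}*\widehat w$,
$$\Lambda\Gamma_h[G_q]=\int_{H_A}\psi(h|\omega|)\,|\widehat{G_qw}(\omega)|^2\,d\omega.$$
Summing over dyadic bandwidths, we obtain

$$\mathcal B_h:=\int_{H_A}(1-\varphi(h|\omega|))\,|\widehat{G_qw}(\omega)|^2\,d\omega=\sum_{i\ge1}\Lambda\Gamma_{2^{-i}h}[G_q].\tag{13}$$

Let $\mathcal M_h=\sum_{q\in\mathcal Q}\sum_{i\ge1}\mathcal E_{2^{-i}h}[G_q]$. By (10) and (12),

$$\mathcal B_h\lesssim\mathcal M_h(H_A),\qquad\int\mathcal M_h\,d\nu\lesssim h^k.\tag{14}$$

**Step 2: the kernel estimator.** We show that, for every $h\le1$,

$$\mathbb E\Big|T_{n,h}+\mathcal B_h-\eta-\frac1n\sum_jZ_j\Big|\le C\sqrt{\frac{\mathcal B_h}m}+\frac{C\ell^{d/2}h^{-d/2}}m.\tag{15}$$

On $H_A$, define
$$\phi=\sqrt b\;\mathbb E[Y|\widetilde X=\cdot],\qquad\phi_0=\phi\,\mathbf 1\{|x|\le\ell\},\qquad\phi_1=\sqrt b\;\mathbb E[Y\mathbf 1\{|U|\le\ell\}\,|\,\widetilde X=\cdot].$$
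These functions have $\mathbb L^2$ norm at most one, and $\eta=\|\phi\|_2^2$. By the tail bound in (A1), for $i=0,1$,
$$\|\phi_i-\phi\|_2\le\mathbb P(|U|>\ell)^{1/2}\le C/m.$$
The function $\phi_1$ is the marginal of $G_qw$ on $H_A$, and $\mathbb E[T_{n,h}]=\langle\phi_0,K_h*\phi_0\rangle$. Plancherel's identity and $0\le\varphi\le1$ give
$$|\mathbb E[T_{n,h}]+\mathcal B_h-\eta|\le C/m,\qquad\|K_h*\phi_0-\phi\|_2\le\mathcal B_h^{1/2}+C/m.$$

The linear term in the Hoeffding decomposition of $T_{n,h}$ is the centered empirical mean of $2\bar Y\,(K_h*\phi_0)(\widetilde X)/\sqrt{b(\widetilde X)}$. This variable is within $2\mathcal B_h^{1/2}+C/m$ of $2Yg_1(X)$ in $\mathbb L^2$. The degenerate term has second moment at most
$$\frac C{n^2}\int_{|x|\le\ell}\int K_h(x-x')^2\,dx'\,dx\le\frac{C\ell^dh^{-d}}{n^2}.$$
Together these bounds prove (15).

**Step 3: the convex projection.** Fix $q\in\mathcal Q$ and $h\in\mathcal J$. Replace each discarded observation by a cemetery point. The resulting observations $O_1,\dots,O_m$ are i.i.d., and their inputs have density $q$ on $\mathbb B_\ell$. The law of $\Gamma^*_h$ therefore depends on $A$ only through $q$.

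Put $G_{q,h}=G_q\mathbf 1\{q\ge h^{-p/2}/m\}$. For bounded $\Phi\ge0$,

$$\mathbb E[\zeta\Phi(U)]=\int G_{q,h}\Phi,\qquad\mathbb E[\zeta^2\Phi(U)]\le\int_{\mathbb B_\ell}\Phi,\qquad\zeta^2\le mh^{p/2}.\tag{16}$$

Hence $\widetilde\Gamma_h$ has mean $\Gamma:=\Gamma_h[G_{q,h}]\in\mathcal C_h$. Write its Hoeffding decomposition as $\widetilde\Gamma_h=\Gamma+L+R$, with $L$ linear and $R$ degenerate. The projection property gives $\|\Gamma^*_h-\Gamma\|^2\le\langle L+R,\Gamma^*_h-\Gamma\rangle$, and so

$$\|\Gamma^*_h-\Gamma\|^2\le\|L\|^2+4\sup_{F\in\mathcal F}|\langle R,\Gamma_h[F]\rangle|.\tag{17}$$

*The linear term.* The function $L$ is a sum of two centered empirical means. The first is that of $\zeta e^{2\pi i\alpha\cdot U}\Phi(P_HU)$, where $\Phi$ is the function on $H$ with Fourier transform $\psi(h|\omega|)\widehat{G_{q,h}}(\omega+\beta)$. By (16), its variance is at most $C\ell^k\|\Phi\|_2^2/m$. The second is bounded in the same way. Integrating and using (10), we get

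$$\mathbb E\|L\|^2\lesssim h^k/m.\tag{18}$$

*The degenerate term.* Let $R^\circ(\omega,\alpha,\beta)=\int R(H,\alpha,\beta)\,\nu_\omega(dH)$. By (4) and (9),

$$|\langle R,\Gamma_h[F]\rangle|\le Ch^k\iiint_{|\omega|\le1/h}|\widehat F(\omega-\alpha)\widehat F(\omega-\beta)|\,|R^\circ(\omega,\alpha,\beta)|\,d\omega\,\rho(\alpha)\rho(\beta)\,d\alpha\,d\beta.$$

Apply Hölder's inequality with exponent $s=\log m$ for $R^\circ$. As $\|\widehat F\|_2\le1$ and $\|\widehat F\|_\infty^2\le C\ell^p$, the factor containing $F$ is at most $(C\ell^p)^{1/s}\le C$. The domain has measure at most $Ch^{-p}\le Cm^2$, and $(Cm^2)^{1/s}\le C$. Taking expectations and using Jensen's inequality,

$$\mathbb E\sup_{F\in\mathcal F}|\langle R,\Gamma_h[F]\rangle|\le Ch^k\sup_{\omega,\alpha,\beta}\big(\mathbb E|R^\circ(\omega,\alpha,\beta)|^s\big)^{1/s}.\tag{19}$$

We now use the following consequence of the inequalities of Giné, Latała and Zinn [11, Section 3] and of decoupling [22]. If $R^\circ$ is the degenerate term of the U-statistic $\frac1{m(m-1)}\sum_{j\ne j'}\kappa(O_j,O_{j'})$, with $\kappa$ bounded, then for $s\ge2$,

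$$\big(\mathbb E|R^\circ|^s\big)^{1/s}\le Cs^2\Big(\frac{\|\kappa\|_2}m+\frac{\|\kappa\|_{2,\infty}}{m^{3/2}}+\frac{\|\kappa\|_\infty}{m^2}\Big),$$

where $\|\kappa\|_{2,\infty}^2=\sup_o\mathbb E\big[|\kappa(o,O_1)|^2+|\kappa(O_1,o)|^2\big]$. The reduction to real, symmetric, canonical kernels changes only the constant.

In our case, $|\kappa(O_1,O_2)|=|\zeta_1\zeta_2\bar D_\omega(U_1-U_2)|$. Lemma A.2 and (16) give
$$\|\kappa\|_2\lesssim I_h,\qquad\|\kappa\|_{2,\infty}\lesssim\sqrt m\,I_h,\qquad\|\kappa\|_\infty\le Cmh^{p/2-d}\le CmI_h.$$
The right-hand side of (19) is thus $\lesssim h^kI_h/m$. Since $k+p/2-d=2k-p/2$, it follows from (17) and (18) that

$$\mathbb E\|\Gamma^*_h-\Gamma\|^2\lesssim\frac{h^{2k-p/2}+h^{k-1/2}}m.\tag{20}$$

*The truncation.* We have $\|G_q-G_{q,h}\|_2^2\le C\ell^ph^{-p/2}/m$. Put $\delta_{q,h}(H)=\mathbb E\|\Gamma^*_h-\Gamma_h[G_q]\|_H$. By (11), (20) and $k\ge1$,

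$$\int\delta_{q,h}\,d\nu\lesssim m^{-1/2}\big(h^{k-p/4}+h^{1/4}\big).\tag{21}$$

**Step 4: conclusion.** With $h$ ranging over the values $2^{-i}h_0$, define on $\mathbb G$ the function

$$\Delta_m=\sqrt{\frac{\mathcal M_{h_0}}m}+\frac{h_0^{-d/2}}m+\sum_{q\in\mathcal Q}\Big(\sum_{h\in\mathcal J}\delta_{q,h}+\sum_{h<m^{-2/p}}\mathcal E_h[G_q]\Big).$$

By (10) and (12)–(15), $\mathbb E|\mathcal R_n|\lesssim\Delta_m(H_A)$ for all $A\in\mathcal A$ and $m\le n<2m$. By (10), (14) and (21),

$$\int\Delta_m\,d\nu\lesssim m^{-1/2}h_0^{k/2}+m^{-3/4}+m^{-1/2}\sum_{h\in\mathcal J}\big(h^{k-p/4}+h^{1/4}\big)+m^{-2k/p}.$$

If $d<3p/4$, then $k-p/4\ge1/4$, and every term is $\lesssim m^{-1/2}h_0^{1/4}=r_m$. If $d\ge3p/4$, then $m^{-1/2}h^{k-p/4}\le m^{-2k/p}$ for $h\in\mathcal J$, and every term is again $\lesssim r_m$. So in both cases

$$\int\Delta_m\,d\nu\le C(\log m)^{C''}r_m.\tag{22}$$

Part I follows from (2).

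The series $\sum(\log m)^{-2}$ converges along powers of two. By (22), $\sum_m\Delta_m(H)/((\log m)^{C''+2}r_m)$ is then finite for $\nu$-almost every $H$. Let $N_g$ be the union of the exceptional sets for a sequence of compact sets exhausting the invertible matrices. This proves the bound in Part II. When $d<3p/4$, that bound is $o(n^{-1/2})$, and (7) follows from the central limit theorem for the $Z_j$. $\square$

### A.3 Proof of Theorem 4.1

We draw $g$ at random. On each set of a partition of $\mathbb R^p$, it is a checkerboard of random signs. The mesh affects $\eta$ but cannot be recovered from the sample.

**Step 1: the random model.** For $j\ge1$, let
$$\Omega_j=\{u:\ u_1\bmod1\in[2^{-j},2^{1-j})\}.$$
Let $h_j$ be the largest power of two not exceeding $n_j^{-\gamma/k}$, and put $h_{j,i}=8^{-ji}h_j$ for $1\le i\le j^2$. Since $\varepsilon_n\to0$ and $p>2k$, we can choose the $n_j$ increasing and so large that, for all $i$,

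$$\varepsilon_{n_j}n_j^{-\gamma}\le\tfrac13\,4^{-j}h_{j,i}^k,\qquad h_{j,i}^{p-2k}\le32^{-j}.\tag{23}$$

Independently for each $j$, draw $i_j$ uniformly in $\{1,\dots,j^2\}$ and cut $\Omega_j$ into the grid cubes $Q$ of side $h_{j,i_j}$. Let $\xi_j=\sum_Q\epsilon_Q\mathbf 1_Q$, where the $\epsilon_Q$ are independent fair signs. Set $g=\sum_j\xi_j$, and $g=1$ on the remaining null set. Almost surely, $g$ is not almost everywhere constant.

Fix an invertible $A$ with $A_{1p}\ne0$. Constants may now depend on $A$, and $j$ is large enough depending on $A$. Condition on $g_0=g-\xi_j$, and write $n=n_j$ and $h=h_{j,i_j}$.

**Step 2: the mesh affects $\eta$.** Let $\mu$ be the law of $U$, and let $\Pi$ be conditional expectation given $X$, acting on $\mathbb L^2(\mu)$. Put $M_{QQ'}=\langle\Pi\mathbf 1_Q,\Pi\mathbf 1_{Q'}\rangle$. These entries are nonnegative and their sum is at most one.

The densities are bounded, so $\mu(Q)\le Ch^p$ and $\Pi\mathbf 1_Q\le Ch^k$. Hence $M_{QQ}\le Ch^k\mu(Q)$. Conversely, $\Pi\mathbf 1_Q$ vanishes outside an event of probability at most $Ch^d$, so $M_{QQ}\ge c\mu(Q)^2h^{-d}$. There are $2^{-j}h^{-p}$ cubes in $\Omega_j\cap[0,1)^p$, and each has $\mu(Q)\ge ch^p$. Therefore

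$$c\,2^{-j}h^k\le\operatorname{tr}M\le Ch^k.\tag{24}$$

Bessel's inequality gives $\sum_Q\langle\mathbf 1_Q,F\rangle^2\le Ch^p\|F\|^2$ for every $F\in\mathbb L^2(\mu)$. In particular,

$$\sum_{Q,Q'}M_{QQ'}^2\le Ch^p\operatorname{tr}M\le Ch^{p+k}.\tag{25}$$

Let $\eta_0=\|\Pi g_0\|^2$ and $e_0=\int g_0\,d\mu$. Expanding in the signs, we find
$$\eta=\eta_0+\operatorname{tr}M+R_1,\qquad\int g\,d\mu=e_0+R_2,$$
where, given $i_j$, both $R_1$ and $R_2$ have second moment at most $Ch^p$. By Chebyshev's inequality and (23), $|R_1|$ and $2|R_2|$ are at most $\frac134^{-j}h^k$, except with probability $C2^{-j}$.

Suppose that these two bounds hold and that $|\check S_n-S^X|\le\varepsilon_nn^{-\gamma}$. As $Y^2=1$, we have $\eta=S^X(1-\mathbb E[Y]^2)+\mathbb E[Y]^2$. So the statistic
$$\check S_n(1-e_0^2)+e_0^2-\eta_0$$
is within $4^{-j}h^k$ of $\operatorname{tr}M$. By (24), it belongs to $[j^{-1}2^{-j}h^k,\,jh^k]$. These intervals are disjoint for the $j^2$ possible values of $h$, so the statistic identifies $i_j$.

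**Step 3: the mesh cannot be identified.** Let $\mathbb P_i$ be the law of the data given $g_0$ and $i_j=i$. Let $\mathbb P_0$ be the law obtained when each output with $U\in\Omega_j$ is replaced by a new independent fair sign. We claim that
$$\|\mathbb P_i-\mathbb P_0\|_{TV}\le C2^{-j}.\tag{26}$$

Suppose first that all inputs are recorded. The two laws agree unless two inputs fall in the same cube. Here $h\le8^{-j}n^{-2/p}$, so this has probability at most $Cn^2h^p\le C8^{-j}$.

Suppose now that only $(X,Y)$ is recorded. The variable $A_{1p}V_p$ modulo one has a density bounded away from zero. Hence $\Pi\mathbf 1_{\Omega_j}\ge c2^{-j}$, and $1-(\Pi g_0)^2\ge1-|\Pi g_0|\ge c2^{-j}$. It follows that
$$0\le M'_{QQ'}:=\int\frac{\Pi\mathbf 1_Q\,\Pi\mathbf 1_{Q'}}{1-(\Pi g_0)^2}\,d\mu\le C2^jM_{QQ'}.$$
The output is a sign with conditional mean $\Pi g_0$ under $\mathbb P_0$, and $\Pi g_0+\Pi\xi_j$ under the model $g$. With $\epsilon'$ an independent copy of $\epsilon$, we get
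$$1+\chi^2(\mathbb P_i,\mathbb P_0)=\mathbb E\big(1+\epsilon^\top M'\epsilon'\big)^n\le\mathbb E\,e^{n\epsilon^\top M'\epsilon'}\le\Big(1-n^2\sum_{Q,Q'}M_{QQ'}'^{\,2}\Big)^{-1/2}.$$
For the last inequality, restrict to finitely many cubes and replace the signs by standard Gaussian variables. This increases the expectation, which becomes $\det(I-n^2M'^2)^{-1/2}$. Then pass to the limit by dominated convergence. Here $h\le8^{-j}n^{-2/(p+k)}$, so (25) gives $n^2\sum M_{QQ'}'^{\,2}\le C4^j8^{-2j}$. This proves (26).

**Step 4: conclusion.** By (26), any rule identifies $i_j$ with probability at most $j^{-2}+C2^{-j}$. By Step 2, the average over $g$ of $\mathbb P(|\check S_{n_j}-S^X|\le\varepsilon_{n_j}n_j^{-\gamma})$ obeys a bound of the same form, which is summable in $j$. So for each invertible $A$ with $A_{1p}\ne0$, this probability tends to zero for almost every $g$. Fubini's theorem provides one $g$ for which it does so for almost every $A$. $\square$

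### A.4 Proof of the remaining results

*Proof of Remark 3.2, item 4.* The bound (22) is uniform in the model, so it applies to the truncated model at each $m$. Multiplied by $M^2=m^{1/(16p)}$, it is still smaller than $m^{-1/2}$ by a power of $m$. The argument of Step 4 in Appendix A.2 therefore applies. Truncation changes $\eta$ by at most $2\|Y\|_2\|Y\mathbf 1\{|Y|>M\}\|_2$, which is $o(n^{-1/2})$ when all moments are finite. The truncated outputs converge to $Y$ in $\mathbb L^4$, so the corresponding $Z_j$ converge in $\mathbb L^2$. $\square$

*Proof of Corollary 3.3.* For $d<3p/4$, Theorem 3.1 shows that $\widehat\eta_n$ is asymptotically linear. Apply the multivariate central limit theorem, then the delta method to $(x,y,z)\mapsto(x-y^2)/(z-y^2)$. The gradient at $(\eta,\mathbb E[Y],\mathbb E[Y^2])$ is
$$\operatorname{Var}(Y)^{-1}\big(1,\,-2\mathbb E[Y](1-S^X),\,-S^X\big),$$
which gives (8). For joint convergence, remove one null set of matrices for each group. The rate for $d\ge3p/4$ holds because the same map is locally Lipschitz. $\square$

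*Proof of Corollary 3.4.* In both cases $U=AV$ with $V=(X,W)$ standard Gaussian. It suffices to check that $H_A\notin N_g$ for almost every $\Sigma$.

In the first case, $H_A$ is the row space of $(I,-B)$, where $B=\Sigma_{\mathbf u,-\mathbf u}\Sigma_{-\mathbf u,-\mathbf u}^{-1}$. The map from $B$ to this row space is a chart of $\mathbb G$. For fixed diagonal blocks of $\Sigma$, the matrix $B$ is an invertible linear function of the off-diagonal block. Fubini's theorem concludes.

In the second case, $H_A$ is spanned by the eigenvectors of given ranks, and conjugating $\Sigma$ by an orthogonal matrix $O$ sends $H_A$ to $OH_A$. Conjugation preserves Lebesgue measure, so the argument for (2) applies. $\square$

*Proof of Theorem 5.1.* By (14) and (15), the expected absolute remainder is $\lesssim\mathcal M_h(H_A)+h^{-d/2}/m$. The $\nu$-integral of this bound is $\lesssim h^k+h^{-d/2}/m$. For $h=m^{-2/(p+k)}$, both terms equal $m^{-2k/(p+k)}$. Conclude as in Step 4 of Appendix A.2. The exponent exceeds $1/2$ exactly when $d<2p/3$. $\square$

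*Proof of Proposition 5.2.* Fix a compact set $\mathcal A$. With $h=\ell^2/m$, the last term of (15) is $o(m^{-1/2})$. So (7) holds for $A\in\mathcal A$ unless $H_A$ belongs to the Borel set
$$N=\{H:\ \sqrt m\,\ell^{C'}\mathcal M_h(H)\not\to0\},$$
where $C'$ is the exponent implicit in (14).

Suppose that $N$ has dimension larger than $1/2$. Frostman's lemma [21] gives $s\in(1/2,1)$ and a probability $\nu'$ carried by $N$ such that every ball of radius $r$ has mass at most $Cr^s$. Write
$$\mathcal E_h[F](H)=\int|\widehat F(z)|^2J_H(z)\,dz,\qquad J_H(z)=\int_H\psi(h|\omega|)\rho(\omega-z)\,d\omega.$$
Let $r_H$ be the distance from $z$ to $\{\omega\in H:|\omega|\ge1/(4h)\}$. Then $J_H(z)\le C(1+r_H)^{1-2p}$. Any two lines with $r_H\le r$ make an angle of at most $Crh$. Summing over dyadic $r\ge1$ gives $\int J_H(z)\,\nu'(dH)\le Ch^s$, for every bandwidth $h$.

Thus $\int\mathcal M_h\,d\nu'\lesssim m^{-s}$. Summing over powers of two $m$ gives $\nu'(N)=0$, a contradiction. A countable union over compact sets $\mathcal A$ does not increase the dimension. $\square$

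*Proof of Proposition 6.1.* Define $g_1^A(x)=\int g(A(x,z))f_W(z)\,dz$ on $\mathbb R^d$. Fix a smooth compactly supported $\chi$ equal to one on $[0,1]^d$. We first show that, for almost every $A$, the function $\chi g_1^A$ belongs to the Sobolev space $W^{k/2,2}(\mathbb R^d)$.

Fix an invertible $A$. Let $B$ be uniform in the Euclidean unit ball of $d\times k$ matrices, and put $S_B(x,z)=(x+Bz,z)$. Let $F$ be the function $g(A(x,z))f_W(z)$ restricted to a large ball, so that $F\in\mathbb L^1\cap\mathbb L^2$. On the support of $\chi$, the function $g_1^{AS_B}$ agrees with $x\mapsto\int F(x+Bz,z)\,dz$, whose Fourier transform is $\widehat F(\omega,-B^\top\omega)$. The vector $B^\top\omega$ has a density bounded by $C|\omega|^{-k}$. Hence
$$\mathbb E\int|\omega|^k\,|\widehat F(\omega,-B^\top\omega)|^2\,d\omega\le C\|F\|_2^2.$$
As $\widehat F$ is bounded, the claim holds at $AS_B$ for almost every $B$. The map $A\mapsto AS_B$ preserves Lebesgue measure, so Fubini's theorem gives the claim for almost every $A$.

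For such $A$, polynomial approximation in Sobolev spaces [8] gives
$$\inf_{P\in\mathcal P_h}\mathbb E\big[(g_1-P)(X)^2\big]\le Ch^k.\tag{27}$$

In Part I, the bias is $-\mathbb E[(g_1-\Pi_hg_1)(X)^2]$, which is $o(n^{-1/2})$ by (27). The kernel $\Pi_h$ is bounded by $Ch^{-d}$ and vanishes unless its arguments share a cell. The degenerate term therefore has variance at most $C\,\mathbb E[Y^4]h^{-d}/n^2=o(1/n)$. The same kernel bound shows that the $\Pi_h$ are uniformly bounded on $\mathbb L^4$. They converge to the identity on continuous functions, so $\Pi_hg_1\to g_1$ in $\mathbb L^4$. Thus $Y\,\Pi_hg_1(X)\to Yg_1(X)$ in $\mathbb L^2$, and (7) follows.

In Part II, we use [13, Theorem 11.3]. For bounded responses, truncated least squares with $n'$ observations, over a space of dimension $D$, has squared $\mathbb L^2$ risk at most $CD\log n'/n'$ plus eight times the squared approximation error. With (27) and $k>p/2$, this gives
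$$\mathbb E\|\check g_1-g_1\|_{\mathbb L^2(f_X)}^2\le Cn^{-k/p}(\log n)^2=o(n^{-1/2}).$$
Given $\check g_1$, the bias of $\check\eta_n$ is $-\|\check g_1-g_1\|_{\mathbb L^2(f_X)}^2$, and its summands converge in $\mathbb L^2$ to $g_1(X)(2Y-g_1(X))$. The central limit theorem concludes. $\square$
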